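# When can a signal be detected without an eigen-gap?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a low-rank signal be detected when no component of the data matrix, principal or middle, separates from the noise spectrum? We answer this question for real and complex invariant noise ensembles whose spectrum occupies any number of intervals, and for signals of any fixed rank. Apart from finitely many critical strengths, the answer is no. Without an eigen-gap, the laws with and without signal are mutually contiguous, and the log-likelihood ratio is an explicit linear statistic of the eigenvalues. With eigen-gaps, each separated component adds an explicit term to the optimal error exponent.

It follows that detectability is not monotone in the signal strength. Already for a quartic potential, a weak signal can be detectable while a stronger one is not. In such a window the log-likelihood ratio has a discrete Gaussian part that oscillates with the dimension. We also identify the most informative component in the absence of an eigen-gap, and prove the detection dichotomy for rectangular matrices.

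## 1. Introduction

A standard model for a low-rank signal in correlated noise is
$$Y=X+\sum_{k=1}^r\theta_ku_ku_k^*=X+U\Theta U^*. \tag{1}$$
The rank $r$ and the strengths $\theta_k>0$ are fixed, and the orthonormal vectors $u_k$ are unknown. The $n\times n$ noise matrix $X$ is real symmetric ($\beta=1$) or Hermitian ($\beta=2$), with density proportional to
$$\exp\big(-\tfrac{\beta n}{2}\operatorname{Tr}V(X)\big). \tag{2}$$
A quadratic $V$ gives white Gaussian noise. Other potentials give dependent entries, and a limiting spectrum $\mu$ that may occupy several intervals.

Let $G(z)=\int(z-x)^{-1}d\mu(x)$. Nadakuditi [18], building on [6], observed that each solution $\rho$ of $\theta_kG(\rho)=1$ outside the support produces an isolated eigenvalue of $Y$; see also [5]. When $\rho$ lies between two intervals, this *middle* component can reveal a signal that the principal component misses. That analysis determines when tests based on eigen-gaps succeed. It leaves a question open:

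> If no component separates from the noise, can some other test detect the signal?

An example shows what is at stake. For the quartic potential of Section 6, a middle eigenvalue separates for approximately $2.38<\theta<2.74$. It then merges with the upper interval, and nothing separates until $\theta\approx3.08$. Since $\theta=2.5$ is detectable, one might expect a better test to detect $\theta=3$. We prove that none does.

Let $P_0$ be the law of $X$, let $P_\Theta$ be the law of $Y$ with $U$ Haar distributed, and put $L=dP_\Theta/dP_0$. This ratio depends only on the eigenvalues, whose law is the same for every $U$. The likelihood ratio test therefore maximizes the worst-case power over $U$ among all tests of a given level. We call $\Theta$ *detectable* if some test has both error probabilities tending to zero. Contiguity of $P_\Theta$ and $P_0$ rules this out.

### 1.1. Motivation and summary of findings

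For noise with independent entries, contiguity and likelihood ratios are well understood [2, 13, 14, 16, 17, 19, 20]. For sample covariance matrices with correlations, Dobriban [11] found the best test among linear spectral statistics.

Work on the ensembles (2) has centred on estimation, through mutual information and message passing [3, 4, 9, 12]. The function $\varphi_\theta$ below appears in [4, 12] in the optimal preprocessing of $Y$, and we use the contour representation of the likelihood from [4]. Mutual information determines $\log L$ only up to $o(n)$, whereas contiguity is decided at order one. We know of no earlier determination of the detection limit for a non-quadratic potential.

Our findings, stated precisely in Section 5, are as follows.

- A non-critical signal is detectable if and only if it opens a principal or middle eigen-gap.
- Without an eigen-gap, $L$ is asymptotically proportional to $\prod_{k,i}|1-\theta_kG(\lambda_i+i0)|^{-\beta}$, and we compute the limit laws of $\log L$.
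- Each separated eigenvalue contributes its effective potential to the optimal error exponent.
- Without an eigen-gap, every estimator of $u_k$ has squared overlap of order $1/n$. The best one is an eigenvector located where $|1-\theta_kG|$ is smallest.
- The set of undetectable strengths can have any finite number of components.

The proof compares the posterior law of the signal with an explicit Gaussian law. The true signal locates the bulk of the posterior, so no variational problem has to be solved. Contiguity then follows from the fact that the signal shifts linear statistics by a bounded amount.

Section 2 describes the spectra of $X$ and $Y$. Sections 3 and 4 evaluate $L$ without and with eigen-gaps. Section 5 contains the main results, and Section 6 gives examples.

## 2. The eigenvalues of $X$ and $Y$

### 2.1. The noise

Let $V$ be $C^1$, with $V(x)/\log|x|\to\infty$ as $|x|\to\infty$. The equilibrium measure $\mu$ minimizes $\int V\,d\mu-\iint\log|x-y|\,d\mu\,d\mu$ and has compact support $S$. After adding a constant to $V$, the effective potential
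$$J(x)=V(x)-2\int\log|x-y|\,d\mu(y)$$
is nonnegative and vanishes on $S$.

**Standing assumption.** $V$ is real analytic near $S$, and $J>0$ off $S$.

We assume neither convexity nor square-root edges. Varying $\mu$ along the vector field $1/(z-x)$ gives $G(z)^2=\int V'(y)(z-y)^{-1}d\mu(y)$. Hence $\int V'd\mu=0$ and, near $S$,
$$G^2-V'G+h=0,\qquad h(z)=\int\frac{V'(z)-V'(y)}{z-y}\,d\mu(y). \tag{3}$$

The consequences of (3) are classical [10]. The support is a finite union of intervals $S_j=[a_j,b_j]$, which we order so that $a_\ell<b_\ell<\dots<a_1<b_1$. The density is $\sqrt{4h-V'^2}/2\pi$ and has finitely many zeros on $S$. The function $G$ has continuous boundary values $G_\pm$, and $G'$ has at worst inverse square-root singularities. On $S$ we have $G_++G_-=V'$ and $G_+G_-=h$. Thus the function
$$\varphi_\theta=1-\theta V'+\theta^2h$$
is analytic near $S$ and equals $|1-\theta G_+|^2$ on $S$.

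We say that $\theta>0$

- is *critical* if $\varphi_\theta$ vanishes somewhere on $S$;
- *opens an eigen-gap* at $\rho\in\mathbb R\setminus S$ if $\theta G(\rho)=1$;
- is *gapless* if it is not critical and opens no eigen-gap.

Only zeros of the density give critical values, so there are finitely many. For gapless $\theta$, the function $1-\theta G$ is bounded away from zero on $\mathbb C\setminus S$.

Let $\theta_*$ be the smallest critical value. By the argument principle, the number of eigen-gaps is constant between critical values, so every $\theta<\theta_*$ is gapless. If the density is positive inside each $S_j$, then $\theta_*=1/\max_jG(b_j)$.

Write $G_X(z)=n^{-1}\operatorname{Tr}(z-X)^{-1}$. We need $G_X-G=o(n^{-1/2})$. The next proof uses weighted Lagrange polynomials, a device used for Coulomb gases by Ameur [1].

**Lemma 1.** *Fix $\varepsilon>0$ and a compact set $\mathcal K\subset\mathbb C\setminus S$. With probability tending to one, all eigenvalues of $X$ lie within $\varepsilon$ of $S$, and $\sup_{\mathcal K}|G_X-G|\le C(\log n)/n$.*

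*Proof.* Put $w=e^{-V/2}$ and $\Lambda(z)=\int\log|z-y|\,d\mu(y)$. For a polynomial $q$ of degree at most $n$, let $\|q\|=\max_S|q|w^n$. The maximum principle gives
$$|q|\le\|q\|e^{n\Lambda}\ \text{ on }\mathbb C,\qquad |q|w^n\le\|q\|e^{-nJ/2}\ \text{ on }\mathbb R. \tag{4}$$

Let $x_1,\dots,x_n$ be the eigenvalues, $p(x)=\prod_j(x-x_j)$, and $p_i(x)=p(x)/(x-x_i)$. Given the other eigenvalues, $x_i$ has density proportional to $|p_iw^n|^\beta$.

Take an interval in $S$ of length $1/n$ containing a point where $\|p_i\|$ is attained. There $w^n$ varies by a bounded factor. Markov's inequality for derivatives of polynomials then gives $|p_i|w^n\ge c\|p_i\|$ on a subinterval of length $cn^{-3}$. So the normalizing constant of the conditional density is at least $cn^{-3}\|p_i\|^\beta$.

By (4), the probability that $\operatorname{dist}(x_i,S)>\varepsilon$ is therefore exponentially small. Also, the probability that $x_i$ is within $\varepsilon$ of $S$ and $|p_i(x_i)|w(x_i)^n\le n^{-5}\|p_i\|$ is $O(n^{-2})$. With probability tending to one, then,
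$$|p'(x_i)|w(x_i)^n\ge cn^{-5}\|p\|\quad\text{for all }i. \tag{5}$$

Let $t_0<\dots<t_n$ cut $\mu$ into $n$ cells of equal mass, and let $q(x)=\prod_{j=1}^{n-1}(x-t_j)$. For $x\in[t_{k-1},t_k]$, bound $\log|x-t_j|$ by the average of $\log|x-y|$ over the cell adjacent to $t_j$ on the side away from $[t_{k-1},t_k]$. This gives
$$\log|q(x)|\le n\Lambda(x)-n\int_{t_{k-1}}^{t_k}\log|x-y|\,d\mu(y)\le n\Lambda(x)+C\log n.$$
The last step uses only that $\mu(I)\le C|I|^{1/2}$ for intervals $I$. Thus $\|q\|\le n^C$.

Lagrange interpolation gives $1=\sum_iq(x_i)/p'(x_i)$. Together with (4) and (5), this yields $\|p\|\le n^{C'}$. By (4), the function $C'\log n-\log|p|+n\Lambda$ is nonnegative. It is harmonic outside the real $\varepsilon$-neighbourhood of $S$ and equals $C'\log n$ at infinity. Taking $\varepsilon$ small, Harnack's inequality bounds its gradient on $\mathcal K$ by $C\log n$. That gradient has modulus $n|G_X-G|$. ∎

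### 2.2. Gaussian quadratic forms

Let $\mathcal C$ consist of a small loop around each $S_j$, and let $\mathcal C'$ consist of smaller loops inside these. Let $\mathcal G_n$ be the set of self-adjoint $Y$ whose eigenvalues lie inside $\mathcal C'$ and which satisfy $|G_Y-G|\le n^{-2/3}$ on $\mathcal C'$. By Lemma 1, $P_0(\mathcal G_n)\to1$.

**Lemma 2.** *Let $\psi_1,\dots,\psi_r$ be analytic and zero-free on and inside $\mathcal C$, and positive at real points. Let $Y=Y_n\in\mathcal G_n$. Let $\Gamma$ have independent centred Gaussian columns, real or complex according to $\beta$, with covariances $\psi_k(Y)^{-1}/n$. Then*
$$\sqrt n\,\Big(\Gamma^*(z-Y)^{-1}\Gamma-\operatorname{diag}_k\int\frac{d\mu(x)}{\psi_k(x)(z-x)}\Big)$$
*converges in law, in the uniform norm on $\mathcal C$, to a limit that does not depend on the sequence $Y_n$. It is asymptotically independent of any linear functional of a column of $\Gamma$, normalized to have variance one.*

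*Proof.* In the eigenbasis of $Y$, the $(k,l)$ entry of the quadratic form is
$$\frac1n\sum_i\frac{\bar\xi_{ik}\xi_{il}}{\sqrt{\psi_k\psi_l}(\lambda_i)\,(z-\lambda_i)},$$
with independent standard Gaussians $\xi_{ik}$. By Cauchy's formula on $\mathcal C'$, its mean is within $O(n^{-2/3})$ of the stated centring. The empirical spectral measures converge to $\mu$, so the covariances converge, and Lyapunov's theorem gives finite-dimensional convergence. The expected squared $H^1(\mathcal C)$ norm is bounded, which gives tightness.

A normalized linear functional is one coordinate of $\xi$ in a suitable orthonormal basis. Resampling that coordinate changes the quadratic form by $O_P(1/n)$ in the same norm. This proves the last claim. ∎

### 2.3. The effect of the signal

Write $U=\Gamma A^{-1/2}$ with $A=\Gamma^*\Gamma$, where $\Gamma$ has independent Gaussian entries of variance $1/n$. Let $\Pi$ be the law of $\Gamma$, and let $P$ be the joint law of $(Y,\Gamma)$ in (1).

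Put $M_X(z)=U^*(z-X)^{-1}U$. Lemmas 1 and 2, with $\psi_k=1$, give $M_X=GI+O_P(n^{-1/2})$ uniformly outside any neighbourhood of $S$. As in [6, 18], we have the exact identities
$$\frac{\det(z-Y)}{\det(z-X)}=\det(I-\Theta M_X),\qquad U^*(z-Y)^{-1}U=(I-M_X\Theta)^{-1}M_X. \tag{6}$$
By Hurwitz's theorem, $Y$ has one eigenvalue tending to $\rho$ for each pair $(k,\rho)$ with $\theta_kG(\rho)=1$ and $\rho\notin S$. Its other eigenvalues approach $S$. If all $\theta_k$ are gapless, the logarithmic derivative of (6) also shows that $P_\Theta(\mathcal G_n)\to1$.

For non-critical $\theta$, put $v_\theta=\log|1-\theta G|$. This function is continuous across $S$ and vanishes at infinity. Hence $\zeta_\theta=\Delta v_\theta/2\pi$ is a signed measure of total mass zero, and
$$v_\theta(z)=\int\log|z-x|\,d\zeta_\theta(x),\qquad 2v_\theta=\log\varphi_\theta\ \text{ on }S. \tag{7}$$
The measure $\zeta_\theta$ has a unit atom at each eigen-gap location $\rho$. The rest of it is a density on $S$ with at worst inverse square-root singularities.

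Let $\zeta=\sum_k\zeta_{\theta_k}$. For every $F\in C^1$,
$$\operatorname{Tr}F(Y)-\operatorname{Tr}F(X)\longrightarrow\int F\,d\zeta\quad\text{in probability}. \tag{8}$$
For polynomials this follows from (6) by contour integration. It extends to $C^1$ because Weyl's monotonicity theorem gives
$$|\operatorname{Tr}F(Y)-\operatorname{Tr}F(X)|\le\sup|F'|\cdot\operatorname{Tr}\Theta, \tag{9}$$
where the supremum is over an interval containing both spectra.

For gapless $\theta$, let $f_\theta=-\frac\beta2\log\varphi_\theta$ near $S$, extended to a $C^1$ function on $\mathbb R$. By (7) and Green's identity, gapless $\theta,\theta'$ satisfy
$$K(\theta,\theta'):=\int f_\theta\,d\zeta_{\theta'}=\frac{\beta}{2\pi}\int_{\mathbb C}\nabla v_\theta\cdot\nabla v_{\theta'}. \tag{10}$$

## 3. When no component separates

In this section all $\theta_k$ are gapless. Write $\varphi_k=\varphi_{\theta_k}$ and $f=\sum_kf_{\theta_k}$. Choose $\mathcal C$ so small that $V$ is analytic, and each $\varphi_k$ is zero-free, on and inside it.

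### 3.1. The posterior law of the signal

By (2),
$$P(dY,d\Gamma)=e^{-\beta n\Phi/2}P_0(dY)\,\Pi(d\Gamma),\qquad \Phi=\operatorname{Tr}V(Y-U\Theta U^*)-\operatorname{Tr}V(Y). \tag{11}$$
In particular $L=\int e^{-\beta n\Phi/2}d\Pi$.

For $Y\in\mathcal G_n$, let $Q_Y$ be the law under which the columns $\gamma_k$ of $\Gamma$ are independent centred Gaussians with covariances $\varphi_k(Y)^{-1}/n$.

**Proposition 3.** *There is a constant $\Phi_*$ with the following property. Put $T(Y)=\operatorname{Tr}f(Y)-\beta n\Phi_*/2$, and for $Y\in\mathcal G_n$ define $R(Y,\Gamma)$ by*
$$e^{-\beta n\Phi/2}\,\Pi(d\Gamma)=e^{T+R}\,Q_Y(d\Gamma). \tag{12}$$
*Then:*

*(a) $R$ is tight under $P$.*

*(b) Along every sequence $Y\in\mathcal G_n$, the law of $R$ under $Q_Y$ converges to the law of one fixed real random variable $R_\infty$.*

*Proof.* Set
$$M=\Gamma^*(z-Y)^{-1}\Gamma,\quad M_0=GI,\quad M_*=(I-M_0\Theta)^{-1}M_0,\quad \Xi=M-M_*.$$
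Let $\|\cdot\|$ now denote the uniform norm on $\mathcal C$. Since $M_*$ is analytic outside $\mathcal C$ and behaves like $I/z$ at infinity, we have $A-I=\frac1{2\pi i}\oint\Xi\,dz$.

*Step 1: a contour formula.* With $X=Y-U\Theta U^*$, define
$$\mathcal D=\frac{\det(z-X)}{\det(z-Y)}=\det\big(I+\Theta A^{-1/2}MA^{-1/2}\big),\qquad \mathcal D_*=\det(I-\Theta M_0)^{-1}.$$
If $\|\Xi\|$ is small, then $\mathcal D/\mathcal D_*$ is close to one on $\mathcal C$. The function $\mathcal D_*$ has no zero or pole outside $\mathcal C$, so its total winding number along $\mathcal C$ is zero. The same is then true of $\mathcal D$. Hence all eigenvalues of $X$ lie inside $\mathcal C$, and
$$\Phi=\frac1{2\pi i}\oint V\,d\log\mathcal D=\Phi_*-\frac1{2\pi i}\oint V'\log\frac{\mathcal D}{\mathcal D_*}\,dz, \tag{13}$$
where $\Phi_*=\frac1{2\pi i}\oint V\,d\log\mathcal D_*$. The winding numbers along individual loops need not vanish.

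*Step 2: the linear term.* Put $B=\Theta-\Theta M_0\Theta$. Since $(I+\Theta M_*)^{-1}=I-\Theta M_0$, the term of $\log(\mathcal D/\mathcal D_*)$ linear in $\Xi$ is
$$\operatorname{Tr}\Big[B\Big(M-M_*-\tfrac12(A-I)M_*-\tfrac12M_*(A-I)\Big)\Big].$$
Now $BM_*=\Theta M_0$ and $M_*B=M_0\Theta$. Also $\oint V'M_0\,dz=0$, because $\int V'd\mu=0$. So only $\operatorname{Tr}(BM)$ contributes to (13). For $x$ inside $\mathcal C$, the residue theorem gives
$$-\frac1{2\pi i}\oint\frac{V'(z)(\theta-\theta^2G(z))}{z-x}\,dz=\varphi_\theta(x)-1.$$
Therefore, for small $\|\Xi\|$,
$$\Phi=\Phi_*+\sum_k\gamma_k^*(\varphi_k(Y)-I)\gamma_k+\mathcal Q(\Xi)+O(\|\Xi\|^3), \tag{14}$$
where $\mathcal Q$ is a continuous quadratic form that does not depend on $n$.

*Step 3: the remainder.* We have
$$\frac{dQ_Y}{d\Pi}=\exp\Big(-\operatorname{Tr}f(Y)-\frac{\beta n}2\sum_k\gamma_k^*(\varphi_k(Y)-I)\gamma_k\Big).$$
Comparison with (14) gives $R=-\frac\beta2\mathcal Q(\sqrt n\,\Xi)+O(n\|\Xi\|^3)$ for small $\|\Xi\|$. Under $P$, identity (6) gives $\|\Xi\|=O_P(n^{-1/2})$. This proves (a).

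The function $G/(1-\theta_kG)$ is bounded and analytic off $S$. Its boundary imaginary part is $\operatorname{Im}G_+/\varphi_k$. By Stieltjes inversion,
$$\frac{G(z)}{1-\theta_kG(z)}=\int\frac{d\mu(x)}{\varphi_k(x)(z-x)}. \tag{15}$$
So $M_*$ is exactly the centring in Lemma 2 with $\psi_k=\varphi_k$, and that lemma proves (b). ∎

### 3.2. The likelihood ratio

**Proposition 4.** *The laws $P_0$ and $P_\Theta$ are mutually contiguous. Under either law, $T$ is tight and $Le^{-T}$ converges in probability to a constant $\kappa\in(0,\infty)$. Moreover $T=\operatorname{Tr}f(Y)-n\int f\,d\mu$.*

*Proof.* Let $\chi_t$ be continuous, compactly supported cutoffs with $1_{[-t,t]}\le\chi_t\le1$, increasing in $t$. On $\mathcal G_n$, define
$$L_t=e^T\int\chi_t(R)e^R\,dQ_Y,$$
and put $L_t=0$ elsewhere. By Proposition 3(b), uniformly on $\mathcal G_n$,
$$L_t=e^T(\kappa_t+o(1)),\qquad\kappa_t=\mathbb E\big[\chi_t(R_\infty)e^{R_\infty}\big]. \tag{16}$$
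The numbers $\kappa_t$ increase and are positive for large $t$.

By Bayes' formula, $L_t/L=\mathbb E_P[\chi_t(R)\mid Y]$ on $\mathcal G_n$. Proposition 3(a) therefore gives
$$\delta_t:=\limsup_n\mathbb E_P[1-L_t/L]\longrightarrow0\quad\text{as }t\to\infty.$$
For $t'>t$, we have $L_t/L\le L_t/L_{t'}=\kappa_t/\kappa_{t'}+o(1)$ on $\mathcal G_n$. Hence $\kappa_{t'}\le\kappa_t/(1-\delta_t)$ for large $t$, and $\kappa=\lim\kappa_t$ is finite. Letting $n\to\infty$ and then $t\to\infty$ shows that $Le^{-T}\to\kappa$ in $P_\Theta$-probability.

We next show that $T$ is tight. Since $P_\Theta(L<\delta)\le\delta$, the variable $T$ is bounded below in $P_\Theta$-probability. Since $L\ge L_t$ and $\mathbb E_{P_0}L=1$, equation (16) shows that $T$ is bounded above in $P_0$-probability. But under the coupling (1), $T(Y)-T(X)$ converges to a constant by (8). Each bound therefore holds under both laws.

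It follows that $L$ is tight under $P_\Theta$. By (16), $1/L$ is tight under $P_0$. For any event $\mathcal B$ and any $C>0$,
$$P_\Theta(\mathcal B)\le CP_0(\mathcal B)+P_\Theta(L>C),\qquad P_0(\mathcal B)\le CP_\Theta(\mathcal B)+P_0(L<1/C).$$
This proves mutual contiguity, so $Le^{-T}\to\kappa$ under $P_0$ as well.

Finally, Lemma 1 gives $\operatorname{Tr}f(X)=n\int f\,d\mu+O_P(\log n)$. Tightness of $T$ forces $\beta\Phi_*/2=\int f\,d\mu$. ∎

## 4. When principal or middle components separate

Suppose now only that no $\theta_k$ is critical. Define
$$\mathcal I(\Theta)=\frac\beta2\sum_{k=1}^r\ \sum_{\rho\notin S:\ \theta_kG(\rho)=1}J(\rho).$$

**Proposition 5.** *Under $P_\Theta$, $n^{-1}\log L\to\mathcal I(\Theta)$ in probability.*

*Proof.* As in (15), $G/(1-\theta_kG)$ is the Cauchy transform of the probability measure
$$\nu_k=\varphi_k^{-1}\mu+\sum_{\rho:\ \theta_kG(\rho)=1}w_{k\rho}\delta_\rho,\qquad w_{k\rho}=\frac{-1}{\theta_k^2G'(\rho)}.$$
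Let $\nu_{Y,\Gamma}$ be the matrix-valued measure with Cauchy transform $\Gamma^*(z-Y)^{-1}\Gamma$. We may restrict to $Y$ with spectrum in a fixed compact interval. Let $\mathcal B_\delta(Y)$ be the set of $\Gamma$ for which $\nu_{Y,\Gamma}$ is within $\delta$ of $\operatorname{diag}(\nu_k)$, in a metric for weak convergence.

By (6), $P(\Gamma\in\mathcal B_\delta)\to1$. Bayes' formula then gives
$$L=(1+o_P(1))\int_{\mathcal B_\delta}e^{-\beta n\Phi/2}d\Pi.$$

Write $o_\delta$ for errors that vanish uniformly as $\delta\to0$. For polynomial $V$, the function $\Phi$ is a fixed polynomial in the entries of the matrices $U^*Y^jU$. Using (9) to approximate $V$, and (8) to identify the limit, we get $\Phi=-\int V\,d\zeta+o_\delta$ on $\mathcal B_\delta$.

To estimate $\Pi(\mathcal B_\delta)$, define $Q_Y$ as before, but replace $\varphi_k(\lambda_i)$ by $1/n$ at each separated eigenvalue. In the eigenbasis of $Y$, the corresponding rows of $\Gamma$ are then standard Gaussian vectors, one for each pair $(k,\rho)$. With probability bounded below, each is close to $\sqrt{w_{k\rho}}$ times the $k$th coordinate vector. The other rows obey the law of large numbers. Thus $Q_Y(\mathcal B_\delta)\ge c_\delta>0$ with $P_\Theta$-probability tending to one.

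Since $\int_S\varphi_k\,d\nu_k=1=\nu_k(\mathbb R)$, the quadratic term in $n^{-1}\log(dQ_Y/d\Pi)$ is $o_\delta+o_P(1)$ on $\mathcal B_\delta$. Only the determinants remain, so
$$\frac1n\log\Pi(\mathcal B_\delta)=-\frac\beta2\sum_k\int\log\varphi_k\,d\mu+o_\delta+o_P(1).$$
Letting $\delta\to0$, we obtain
$$\frac1n\log L\longrightarrow\frac\beta2\Big(\int V\,d\zeta-\sum_k\int\log\varphi_k\,d\mu\Big)=\frac\beta2\int J\,d\zeta=\mathcal I(\Theta).$$
The first equality uses (7) and Fubini's theorem. The second uses $J=0$ on $S$. ∎

The last identity is a sum rule of Killip–Simon type. See [15] for the connection between such rules and large deviations.

## 5. Main results

### 5.1. Eigenvalues and eigenvectors

**Theorem 6 (Detection dichotomy).** *Suppose that no $\theta_k$ is critical.*

*(a) If no $\theta_k$ opens an eigen-gap, then $P_0$ and $P_\Theta$ are mutually contiguous, so $\Theta$ is not detectable. Under either law,*
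$$\log L=-\frac\beta2\sum_{k=1}^r\Big(\sum_{i=1}^n\log\varphi_{\theta_k}(\lambda_i)-n\int\log\varphi_{\theta_k}d\mu\Big)+c_\Theta+o_P(1),$$
*where the $\lambda_i$ are the observed eigenvalues and $c_\Theta$ does not depend on $n$.*

*(b) Otherwise $\Theta$ is detectable. Among tests with power at least a fixed number in $(0,1)$, the smallest false-alarm probability is $\exp(-n\mathcal I(\Theta)+o(n))$.*

*Proof.* Part (a) is Proposition 4. In (b), $\mathcal I>0$. The test $\{L\ge e^{n(\mathcal I-\varepsilon)}\}$ has level at most $e^{-n(\mathcal I-\varepsilon)}$, and its power tends to one by Proposition 5. By the same proposition, any rejection region satisfies $P_0(\mathcal B)\ge e^{-n(\mathcal I+\varepsilon)}(P_\Theta(\mathcal B)-o(1))$. ∎

In case (a), the optimal power is determined by the limit law of $\log L$. For gapless strengths, define
$$\sigma^2=\int f\,d\zeta=\frac\beta{2\pi}\int_{\mathbb C}\Big|\sum_k\frac{\theta_kG'(z)}{1-\theta_kG(z)}\Big|^2d^2z, \tag{17}$$
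$$d_j=\#\{k:\theta_kG(a_j)>1\}-\#\{k:\theta_kG(b_j)>1\}.$$
Since $1-\theta G$ preserves the upper half-plane, $d_j$ is the winding number of $\prod_k(1-\theta_kG)$ around $S_j$. So $d_j=\zeta(S_j)$ is the number of eigenvalues that $S_j$ gains from the signal.

For $x\in\mathbb R^\ell$ with $\sum_j x_j=0$, let $\omega_x$ be the signed measure on $S$ that has mass $x_j$ on $S_j$ and whose logarithmic potential is constant on each $S_j$. Put
$$\mathcal E(x,y)=-\iint\log|s-t|\,d\omega_x(s)\,d\omega_y(t).$$
Call $V$ *regular* if the density of $\mu$ is positive inside each $S_j$ and vanishes like a square root at the ends.

For part (b) below we use the following theorem of Borot and Guionnet [8, Theorem 1.6]; see also Shcherbina [21].

> Let $V$ be regular. There is a vector $e$ with $\sum_je_j=0$, depending only on $V$ and $\beta$, such that the following holds. Suppose $(n\mu(S_j))_j\to\alpha$ modulo $\mathbb Z^\ell$ along a subsequence. Let $N$ have the discrete Gaussian law
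> $$\mathbb P(N=x)\propto e^{-\beta\mathcal E(x,x)/2}\quad\text{on }\ \{x:\textstyle\sum_jx_j=0,\ x+e+\alpha\in\mathbb Z^\ell\}.$$
> For real $F$ analytic near $S$, there are constants $m_F,s_F$, independent of $\alpha$, such that along this subsequence
> $$\operatorname{Tr}F(X)-n\int F\,d\mu\ \Rightarrow\ m_F+s_FZ+\int F\,d\omega_N.$$
> Here $Z$ is standard Gaussian and independent of $N$.

In [8], the discrete term appears through its characteristic function, a ratio of theta functions.

**Theorem 7 (Limit laws and optimal power).**

*(a) If all $\theta_k<\theta_*$, then $\log L\Rightarrow\mathcal N(-\sigma^2/2,\sigma^2)$ under $P_0$. The best test of level $\mathbb P(Z>t)$ has limiting power $\mathbb P(Z>t-\sigma)$. Regularity of $V$ is not required.*

*(b) If $V$ is regular and all $\theta_k$ are gapless, then under $P_0$, along each subsequence as above,*
$$\log L\ \Rightarrow\ \sigma_0Z-\frac{\sigma_0^2}2+\beta\mathcal E(N,d)-\frac\beta2\mathcal E(d,d),\qquad\sigma_0^2=\sigma^2-\beta\mathcal E(d,d).$$

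*In both cases, the limit under $P_\Theta$ is the same law translated by $\sigma^2$.*

*Proof.* The final assertion follows from (8) and Theorem 6(a).

(a) For $0<\theta<\theta_*$, let $Z_n(\theta)$ be the rank-one statistic of Theorem 6(a), including $c_\theta$, plus $K(\theta,\theta)/2$. Put $Z_n(0)=0$. These variables are tight under $P_0$. Pass to a subsequence along which they converge jointly in law to variables $Z(\theta)$, for all rational multiples $\theta\in[0,\theta_*)$ of the $\theta_k$.

Their limit law under $P_\theta$ can be computed either by Le Cam's third lemma or by (8) and (10). Equating the answers gives
$$\mathbb E\big[e^{Z(\theta)-K(\theta,\theta)/2}F(Z)\big]=\mathbb E\,F\big(Z+K(\theta,\cdot)\big)$$
for every nonnegative measurable $F$ of finitely many coordinates.

For a formal integer combination $a=\sum_jm_j[t_j]$ of indices, put $Z(a)=\sum_jm_jZ(t_j)$ and $|a|^2=\sum_{i,j}m_im_jK(t_i,t_j)$. Taking $F=e^{Z(a)}$ shows that $e^{-|a|^2/2}\mathbb Ee^{Z(a)}$ is unchanged when $a$ is replaced by $a+[\theta]$. Hence
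$$\mathbb Ee^{Z(a)}=e^{|a|^2/2}\quad\text{for every integer combination }a. \tag{18}$$
Applying this to $\pm a$ gives $\mathbb EZ(a)^2\le2(e^{|a|^2/2}-1)$.

Now fix $a=\sum_k[\theta_k]$. For positive integers $q$ and $p$, put
$$a_q=\sum_k\sum_{j=0}^{p-1}\Big(\big[\theta_k(j+1/q)/p\big]-\big[\theta_kj/p\big]\Big).$$
Since $G'\in L^2(\mathbb C)$, the map $\theta\mapsto\nabla v_\theta\in L^2$ is $C^1$ on $[0,\theta_*)$. By (10) and convergence of Riemann sums, we can choose $p=p(q)$ so that $|qa_q-a|\le1/q$. Then $Z(qa_q)\to Z(a)$ in $L^2$.

Let $t$ be rational and let $q$ run through the factorials. Eventually $tq$ is an integer, so (18) applies to $tqa_q$ and to $2tqa_q$. The latter gives uniform integrability, and we conclude that $\mathbb Ee^{tZ(a)}=e^{t^2|a|^2/2}$. Thus $Z(a)$ is Gaussian with variance $|a|^2=\sigma^2$.

Up to a constant, $Z(a)$ is the limit of $\log L$. By contiguity the limit of $L$ has mean one, which fixes the constant. The result does not depend on the subsequence. The Neyman–Pearson lemma gives the power.

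(b) By (7), $f=-\beta\int\log|\cdot-y|\,d\zeta(y)$ on $S$. The potential of $\omega_x$ is constant on each $S_j$, and $\zeta(S_j)=d_j$. Hence $\int f\,d\omega_x=\beta\mathcal E(x,d)$. The quoted theorem now gives the stated limit with $\sigma_0=s_f$, up to an additive constant.

The quantity $\exp(\beta\mathcal E(x,d)-\beta\mathcal E(d,d)/2)$ is the likelihood ratio of $N+d$ against $N$. It therefore has mean one, and contiguity fixes the constant as stated.

By Le Cam's third lemma, passing to $P_\Theta$ replaces $(Z,N)$ by $(Z+\sigma_0,N+d)$. This translates the limit by $\sigma_0^2+\beta\mathcal E(d,d)$, which must equal $\sigma^2$. ∎

For $V(x)=x^2/2$ and $r=1$, formula (17) gives the known value $\sigma^2=-\frac\beta2\log(1-\theta^2)$ [14, 16].

When $d\ne0$, the limit in (b) is not Gaussian, by Cramér's decomposition theorem. If also $\ell=2$, the support of the discrete part determines $\alpha$. Since $n\mu(S_1)$ does not converge modulo one, $\log L$ then has no limit law along the full sequence.

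**Theorem 8 (The most informative component without an eigen-gap).** *Let all $\theta_k$ be gapless, and let $\hat u(Y)$ be any unit vector computed from the data. Under $P$,*
$$\frac{n\,|\langle\hat u,u_k\rangle|^2}{\hat u^*\varphi_{\theta_k}(Y)^{-1}\hat u}\ \Rightarrow\ |\eta|^2,$$
*where $\eta$ is a standard Gaussian, real or complex according to $\beta$. The stochastically largest attainable limit of $n|\langle\hat u,u_k\rangle|^2$ is therefore $|\eta|^2/\min_S\varphi_{\theta_k}$. It is attained by any eigenvector whose eigenvalue approaches a minimizer of $\varphi_{\theta_k}$ on $S$.*

*Proof.* Put $\eta_n=\sqrt n\,\hat u^*\gamma_k/(\hat u^*\varphi_k(Y)^{-1}\hat u)^{1/2}$. Under $Q_Y$ this variable is standard Gaussian, and by Lemma 2 it is asymptotically independent of $R$. For bounded continuous $F$, equation (12) and Proposition 4 give
$$\mathbb E_P[F(\eta_n)\chi_t(R)\mid Y]=\frac{e^T}L\int F(\eta_n)\chi_t(R)e^R\,dQ_Y\longrightarrow\frac{\kappa_t}\kappa\,\mathbb EF(\eta)$$
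in probability. Letting $t\to\infty$ shows that $\eta_n\Rightarrow\eta$ under $P$. This holds for every $k$. Since $U=\Gamma A^{-1/2}$ and $A\to I$, we may replace $\gamma_k$ by $u_k$. ∎

Thus, without an eigen-gap, the principal component is the most informative one exactly when $b_1$ minimizes $|1-\theta_kG_+|$ on $S$.

### 5.2. Singular values

Let $X$ now be $n\times m$, with $n/m=c\in(0,1]$ fixed. Let its density be proportional to $\exp(-\frac{\beta n}2\sum_iW(s_i))$, where the $s_i$ are its singular values. Here $W$ is even and $C^1$, with $W(s)/\log s\to\infty$.

Let $\mu$ be the equilibrium law of the singular values, with support $S$. Assume that $W$ is analytic near $S\cup\{0\}$, and that
$$W(s)-2(c^{-1}-1)\log s-2\int\log|s^2-t^2|\,d\mu(t)$$
attains its minimum over $[0,\infty)$ only on $S$.

We observe $Y=X+\sum_k\theta_ku_k\tilde u_k^*$, with independent Haar frames on the two sides. The $D$-transform of [7] is $D=g\tilde g$, where
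$$g(z)=\int\frac{z\,d\mu(t)}{z^2-t^2},\qquad\tilde g(z)=cg(z)+\frac{1-c}z.$$
Call $\theta$ critical if $\theta^2D_+=1$ somewhere on $S$.

**Theorem 9 (Rectangular detection dichotomy).** *There are finitely many critical values. If no $\theta_k$ is critical, then $\Theta$ is detectable if and only if $\theta_k^2D(\rho)=1$ for some $k$ and some $\rho\in(0,\infty)\setminus S$.*

*If there is no such $\rho$, Theorem 6(a) holds with singular values in place of eigenvalues, and with $\varphi_\theta$ the analytic continuation from $S$ of $|1-\theta^2D_+|^2$. If all $\theta_k$ are below the smallest critical value, Theorem 7(a) holds with*
$$\sigma^2=\frac\beta{4\pi}\int_{\mathbb C}\Big|\sum_k\frac{\theta_k^2D'(z)}{1-\theta_k^2D(z)}\Big|^2d^2z.$$

*Proof.* We verify the inputs to Propositions 3 and 4.

*The noise.* Let $\mu_s$ be the symmetrization of $\mu$, so that $g$ is its Cauchy transform. Put
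$$h(z)=\int\frac{W'(z)-W'(y)}{z-y}\,d\mu_s(y),\qquad\tilde h=ch+(1-c)\frac{W'}z.$$
Varying $\mu$ along $s/(z^2-s^2)$ gives
$$W'g-h=2D/c. \tag{19}$$
This is a quadratic equation for $g$, and $0\notin S$ when $c<1$. So $g$ and $\mu_s$ have the regularity listed after (3). On $\pm S$, the sum and product of the roots give
$$W'/2=g_++\tilde g_-/c,\qquad h=2|g_+|^2,\qquad\tilde h=2|\tilde g_+|^2/c. \tag{20}$$
Hence $D_+=c(W'g_+/2-|g_+|^2)$. This can be real and positive only where the density vanishes, so there are finitely many critical values. If $0\notin S$, then $D$ is analytic at $0$ and $D(0)=-(1-c)\int t^{-2}d\mu\le0$.

The proof of Lemma 1 applies to the points $x_i=s_i^2$ on $[0,\infty)$. Their potential is $W(\sqrt x)-(c^{-1}-1)\log x$, which is Lipschitz on the support. Their equilibrium measure gives mass $O(|I|^{1/2})$ to intervals $I$. The reference measure is now $x^{\beta/2-1}dx$, which is locally finite and dominates a multiple of Lebesgue measure on the support. These are the properties that the proof uses.

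*The signal.* Replace $Y$ by $\mathbf Y=\begin{pmatrix}0&Y\\Y^*&0\end{pmatrix}$. Replace $\Gamma$ by the matrix with columns $(\gamma_k,0)$ and $(0,\tilde\gamma_k)$, whose Gaussian entries have variances $1/n$ and $1/m$ respectively. The matrices $\Theta$ and $M_0$ become block diagonal, with blocks
$$\Theta=\begin{pmatrix}0&\theta_k\\ \theta_k&0\end{pmatrix},\qquad M_0=\begin{pmatrix}g&0\\0&\tilde g\end{pmatrix}.$$
Let $\mathcal C$ surround $\pm S$ and $0$. Define $\mathcal G_n$ using the symmetrized empirical law of the $s_i$ and the loops around $\pm S$. The proof of Lemma 2 applies, with one independent summand for each singular triple and each of the $m-n$ null vectors.

The determinant ratio in (6) now tends to $\prod_k(1-\theta_k^2D)$. By Hurwitz's theorem its zeros are real. A zero $\rho>0$ outside $S$ attracts a singular value of $Y$, while $X$ has none nearby, so the signal is detectable. Assume from now on that there is no such zero.

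*The Gaussian comparison law.* We have $\Phi=\frac12(\operatorname{Tr}W(\mathbf X)-\operatorname{Tr}W(\mathbf Y))$, and $\oint W'M_0\,dz=0$ by symmetry. Steps 1 and 2 of Proposition 3 therefore apply with $V=W/2$. Adding their linear term to the exponent of the prior leads to the matrix
$$\Psi_\theta=\begin{pmatrix}1+\theta^2\tilde h/2&-\theta W'/2\\-\theta W'/2&c^{-1}+\theta^2h/2\end{pmatrix}.$$

Define $Q_Y$ as follows. The coordinates of $(\gamma_k,\tilde\gamma_k)$ along the $i$th pair of singular vectors have covariance $\Psi_{\theta_k}(s_i)^{-1}/n$. The null coordinates of $\tilde\gamma_k$ have variance $1/(n\Psi_{\theta_k,22}(0))$. All these Gaussian blocks are independent.

With $C_0=\operatorname{diag}(1,c)$, the identities (20) say that, block by block on $\pm S$,
$$\Psi_\theta=(I-\Theta M_{0,-})\,C_0^{-1}\,(I-M_{0,+}\Theta).$$
So $\Psi_\theta$ is positive definite there, and $c\det\Psi_\theta=|1-\theta^2D_+|^2$. For $c<1$, equation (19) gives $c\Psi_{\theta,22}(0)=1-\theta^2D(0)>0$. Thus $Q_Y$ is well defined. The normalizing factor in $dQ_Y/d\Pi$ is $\prod_{k,i}\varphi_{\theta_k}(s_i)^{\beta/2}$ times the exponential of a constant multiple of $n$.

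*The centring.* It remains to check the analogue of (15). The jump of $M_*$ across $\pm S$ is
$$(I-M_{0,+}\Theta)^{-1}(M_{0,+}-M_{0,-})(I-\Theta M_{0,-})^{-1}=(g_+-g_-)\Psi_\theta^{-1}.$$
For $c<1$, its only other singularity is a simple pole at $0$ in the $(2,2)$ entry, with residue
$$\frac{1-c}{1-\theta^2D(0)}=\frac{m-n}{n\Psi_{\theta,22}(0)}.$$
These are exactly the contributions of the singular triples and of the null vectors to the limiting mean of $M$ under $Q_Y$. Proposition 3 follows.

*Conclusion.* By (6), the signal shifts each analytic linear statistic by an asymptotically constant amount. So the proof of Proposition 4 applies. Each singular value appears twice in the spectrum of $\mathbf Y$, so (10) holds with $v_\theta=\log|1-\theta^2D|$ and prefactor $\beta/4\pi$. The proof of Theorem 7(a) is then unchanged. ∎

## 6. Noise models that hide strong signals and reveal weak ones

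The function $G$ decreases across each gap $(b_{j+1},a_j)$. If $G(a_j)>0$, that gap contains a separated eigenvalue only for $1/G(b_{j+1})<\theta<1/G(a_j)$. By Theorem 6, detectability is lost when such a window closes before another opens.

**A quartic potential.** Let
$$S=[-2,2]\cup[\tfrac94,\tfrac{11}4],\qquad q(z)=(z^2-4)(z-\tfrac94)(z-\tfrac{11}4).$$
Choose $x_0\in(2,\frac94)$ so that $\int_2^{9/4}(x-x_0)\sqrt{|q(x)|}\,dx=0$. Choose $c_0>0$ so that $c_0|x-x_0|\sqrt{|q(x)|}/2\pi$ is a probability density on $S$. Let $V'$ be the polynomial part of $c_0(z-x_0)\sqrt{q(z)}$, with $\sqrt q\sim z^2$ at infinity.

Then $V'-2G=c_0(z-x_0)\sqrt q$. The sign of this expression and the choice of $x_0$ show that $J=0$ on $S$ and $J>0$ elsewhere. So $V$ is a regular quartic potential with this equilibrium density. Expanding $\sqrt q$ gives
$$V'(z)/c_0=z^3-(\tfrac52+x_0)z^2+(\tfrac52x_0-\tfrac{65}{32})z+\text{const}.$$
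Since $x_0>2$,
$$\frac{V'(b_1)-V'(a_1)}{b_1-a_1}=c_0\Big(\tfrac52(\tfrac52-x_0)-\tfrac{63}{32}\Big)<0.$$
At the edges $G=V'/2$, so $G(b_2)>G(a_1)>G(b_1)>0$. The reciprocals of these three numbers are approximately $2.38$, $2.74$ and $3.08$. A rank-one signal therefore passes through four regimes.

| Strength | Separated component | Detectable | $\log L$ |
|---|---|---|---|
| $\theta<1/G(b_2)$ | none | no | Gaussian limit |
| $1/G(b_2)<\theta<1/G(a_1)$ | middle | yes | order $n$ under $P_\theta$ |
| $1/G(a_1)<\theta<1/G(b_1)$ | none | no | tight, no limit law |
| $\theta>1/G(b_1)$ | principal | yes | order $n$ under $P_\theta$ |

In the third regime the signal moves one eigenvalue from the lower interval to the upper one. Counting eigenvalues does not give a consistent test, because the counts already fluctuate by order one under $P_0$.

**Prescribed windows.** Let $I_1,\dots,I_p$ be disjoint nondegenerate compact intervals in $(1,\infty)$. Give mass $1-\varepsilon$ to the semicircle law on $[-2,2]$. Give mass $\varepsilon/p$ to a semicircle law on each interval $\{\theta+1/\theta:\theta\in I_j\}$. Call the resulting measure $\mu$.

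On each interval of its support, $2\int\log|x-y|\,d\mu(y)$ agrees with an analytic function that is strictly larger just outside the interval. These pieces extend to a regular potential $V$ with $J>0$ off $S$.

As $\varepsilon\to0$, the function $G$ converges uniformly to the semicircle transform, which equals $1/\theta$ at $\theta+1/\theta$ for $\theta\ge1$. By Theorem 6, the undetectable non-critical strengths form $p+1$ intervals. Their endpoints converge to those of $(0,1),I_1,\dots,I_p$. An arbitrarily small change in the noise spectrum can thus hide any prescribed finite family of ranges of strong signals.

Some limitations remain. We have not treated the critical strengths themselves, nor an unknown potential. The results concern unrestricted signal directions, and prior information such as sparsity may change the answer. Finally, some assumption like (2) on the fluctuations of the noise is necessary: if the noise eigenvalues are deterministic and known, the trace of $Y$ detects every signal in (1).

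## References

1. Y. Ameur. A localization theorem for the planar Coulomb gas in an external field. *Electron. J. Probab.* 26, 2021.
2. D. Banerjee and Z. Ma. Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models. arXiv:1804.00567.
3. J. Barbier, F. Camilli, M. Mondelli and M. Sáenz. Fundamental limits in structured principal component analysis and how to reach them. *PNAS* 120, 2023.
4. J. Barbier, F. Camilli, M. Mondelli and Y. Xu. Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993.
5. S. Belinschi, H. Bercovici, M. Capitaine and M. Février. Outliers in the spectrum of large deformed unitarily invariant models. *Ann. Probab.* 45, 2017.
6. F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227, 2011.
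7. F. Benaych-Georges and R. R. Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. *J. Multivariate Anal.* 111, 2012.
8. G. Borot and A. Guionnet. Asymptotic expansion of β matrix models in the multi-cut regime. *Forum Math. Sigma* 12, 2024.
9. Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma and H. Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797.
10. P. Deift, T. Kriecherbauer and K. McLaughlin. New results on the equilibrium measure for logarithmic potentials in the presence of an external field. *J. Approx. Theory* 95, 1998.
11. E. Dobriban. Sharp detection in PCA under correlations: all eigenvalues matter. *Ann. Statist.* 45, 2017.
12. R. Dudeja, S. Liu and J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.
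13. A. El Alaoui and M. I. Jordan. Detection limits in the high-dimensional spiked rectangular model. arXiv:1802.07309.
14. A. El Alaoui, F. Krzakala and M. I. Jordan. Fundamental limits of detection in the spiked Wigner model. *Ann. Statist.* 48, 2020.
15. F. Gamboa, J. Nagel and A. Rouault. Sum rules via large deviations: extension to polynomial potentials and the multi-cut regime. *J. Funct. Anal.* 282, 2022.
16. I. M. Johnstone and A. Onatski. Testing in high-dimensional spiked models. *Ann. Statist.* 48, 2020.
17. A. Montanari, D. Reichman and O. Zeitouni. On the limitation of spectral methods: from the Gaussian hidden clique problem to rank one perturbations of Gaussian tensors. *NeurIPS*, 2015.
18. R. R. Nadakuditi. When are the most informative components for inference also the principal components? arXiv:1302.1232.
19. A. Onatski, M. J. Moreira and M. Hallin. Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41, 2013.
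20. A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.* 46, 2018.
21. M. Shcherbina. Fluctuations of linear eigenvalue statistics of β matrix models in the multi-cut regime. *J. Stat. Phys.* 151, 2013.
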